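# Sharp optimality conditions without constraint qualifications on non-Archimedean fields

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study minimization under finitely many equality and inequality constraints on a complete non-Archimedean ordered extension of $\mathbb R$ with Archimedean skeleton group. The field need not be real closed, and no constraint qualification is imposed. The data are assumed to satisfy a uniform first order Taylor estimate and a second order Taylor estimate at the reference point. We obtain a necessary condition and a sufficient condition in terms of the gradients and Hessians at that point, and we prove that neither can be improved within this class of functions. In particular, whenever the necessary condition holds, the point becomes a strict local minimizer after a third order perturbation of the data whose derivative vanishes identically. Over $\mathbb R$ this fails even if all continuous third order perturbations are allowed. Sharp conditions of every higher order are obtained for data with a Taylor estimate of that order.

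*Key words and phrases.* Non-Archimedean calculus, Fritz John multipliers, degenerate constraints, quadratic growth.

## 1. INTRODUCTION

This paper determines what derivatives can say about a constrained local minimum when $\mathbb R$ is replaced by a non-Archimedean ordered field. We begin with the field.

**Definition 1.1** ($\ll,\sim$). For nonnegative elements $a,b$ of an ordered field, $a\ll b$ means that $ka<b$ for every $k\in\mathbb N$. For nonzero $a,b$, we write $a\sim b$ when neither $|a|\ll|b|$ nor $|b|\ll|a|$. The classes of $\sim$ form an ordered group, the skeleton group.

As in [18], $\mathcal N$ is a non-Archimedean ordered field containing $\mathbb R$ which is Cauchy complete and has an Archimedean skeleton group. Examples are the Levi-Civita field, which is real closed, and the field of formal Laurent series, which is not. We fix $d\in\mathcal N$ with $0<d\ll1$, so that $d^k\to0$. The elements bounded in absolute value by an integer form a complete valuation ring $\mathcal O$ of rank one, which is therefore Henselian.

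The problem to be studied is

$$\text{minimize } f(x)\quad\text{subject to}\quad h_j(x)=0\ \ (1\le j\le m),\qquad g_l(x)\le0\ \ (1\le l\le p),\tag{1.1}$$

near a feasible point of $\mathcal N^n$. We take this point to be $0$, assume $f(0)=0$, and discard the inactive inequalities, so that $g_l(0)=0$ for all $l$. The data will be *2-smooth*, which means that they satisfy the two Taylor estimates of Definition 2.1.

Shamseddine and Zeidan [18] gave second order conditions for (1.1). Their necessary condition [18, Theorem 4.2] requires the constraint gradients to be linearly independent. Their sufficient condition [18, Theorem 4.3] uses a single multiplier, whose Hessian form must be at least some $\gamma>0$ on all unit vectors that are critical up to an error $\epsilon>0$. The implicit function theorem and Taylor's theorem on such fields were developed further in [16,17], but we know of no later improvement of the optimality conditions.

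To describe our conditions, let

$$K=\{u\in\mathcal N^n:\nabla f(0)u\le0,\ \nabla h_j(0)u=0,\ \nabla g_l(0)u\le0\ \text{ for all } j,l\}$$

be the critical cone. Let $\Lambda$ be the cone of all $\lambda=(\lambda_0,\alpha,\beta)\in\mathcal N\times\mathcal N^m\times\mathcal N^p$ such that

$$\lambda_0\ge0,\qquad\beta\ge0,\qquad\lambda_0\nabla f(0)+\sum_j\alpha_j\nabla h_j(0)+\sum_l\beta_l\nabla g_l(0)=0,$$

and put $H_\lambda=\lambda_0\nabla^2f(0)+\sum_j\alpha_j\nabla^2h_j(0)+\sum_l\beta_l\nabla^2g_l(0)$. The conditions are the following.

**(NC)** For every $u\in K$ there is a nonzero $\lambda\in\Lambda$ such that either $u^TH_\lambda u>0$, or $u^TH_\lambda v\ge0$ for all $v\in K$.

**(SC)** For every nonzero $u\in K$ there is $\lambda\in\Lambda$ such that $u^TH_\lambda u>0$.

Consider all 2-smooth problems with prescribed gradients and Hessians at $0$. Theorems 4.4 and 4.6 show that *some such problem has a local minimum at $0$ if and only if* (NC) *holds, and all of them do if and only if* (SC) *holds.* For 2-smooth data, both theorems of [18] are special cases. Moreover, under (NC) a minimum can be produced without changing the derivative at any point near $0$. So even the knowledge of all iterated partial derivatives on a neighborhood yields no stronger necessary condition in this class.

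Over $\mathbb R$, condition (SC) is classical, as is the necessary condition that every $u\in K$ admit a nonzero $\lambda\in\Lambda$ with $u^TH_\lambda u\ge0$. See Levitin, Milyutin and Osmolovskii [11], Ioffe [9] and Ben-Tal [4]. That necessary condition follows from (NC) by taking $v=u$, and it holds trivially when the $\nabla h_j(0)$ are linearly dependent. Real conditions that remain informative in this case were obtained, among others, by Avakov, Arutyunov and Izmailov [2], using 2-regularity, and by Gfrerer [7]. Condition (NC) belongs to this circle of ideas, and we do not claim that its form is new. The idea of testing whether a condition is best possible by varying the data while keeping the derivatives also appears in Gfrerer's work [6,7].

Our contribution is the validity of both conditions on $\mathcal N$, where bounded sequences need not have convergent subsequences, together with their exactness for arbitrarily degenerate constraints. The exactness of (NC) is false over $\mathbb R$, as the next example shows.

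**Example 1.2.** Let $f=x_3$, $h_1=x_1^2-x_2^2$ and $h_2=2x_1x_2$. Then $\Lambda=\{\lambda:\lambda_0=0\}$. If $(u_1,u_2)\ne0$, the choice $\alpha=h(u)$ gives $u^TH_\lambda u>0$. If $u_1=u_2=0$, then $H_\lambda u=0$ for all $\lambda$. Thus (NC) holds.

Over $\mathbb R$, add arbitrary continuous terms of size $O(|x|^3)$ to the data. For small $t>0$, the perturbed $h$ has winding number $2$ on the circle $x_1^2+x_2^2=t^2$, $x_3=-t$. It therefore vanishes somewhere on the enclosed disc, where the perturbed objective is negative. So $0$ is never a local minimizer. On $\mathcal N$, by Theorem 4.4, there is a perturbation of size $O(|x|^3)$ with zero derivative that makes $0$ a strict local minimizer.

Section 2 introduces the smoothness class and the perturbations. Section 3 proves two lemmas that replace the implicit function theorem and compactness. The second order theorems are in Section 4, and their extension to all higher orders is in Section 5.

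## 2. TAYLOR ESTIMATES AND NEGLIGIBLE FUNCTIONS

For a vector $x$ we write $|x|=\max_i|x_i|\in\mathcal N$. A vector $\lambda$ is *normalized* if $\sum_i|\lambda_i|=1$; in that case $|\lambda\cdot y|\le|y|$. All constants, including those implied by $O(\cdot)$, belong to $\mathcal N$ and may be infinitely large.

**Definition 2.1.** Let $q\ge2$ be an integer. A map $G$ from a neighborhood of $0\in\mathcal N^n$ to $\mathcal N^r$ is *$q$-smooth* if there are a constant $M>0$, matrices $G'(x)$, and a polynomial map $P$ of degree at most $q$ such that, for all $x,y$ in some neighborhood of $0$,

$$|G(y)-G(x)-G'(x)(y-x)|\le M|y-x|^2,\tag{2.1}$$

$$|G(x)-P(x)|\le M|x|^{q+1}.\tag{2.2}$$

The map $P$ is unique and is called the Taylor polynomial of order $q$. The Hessians of the components of $G$ at $0$ are understood to be those of $P$.

These are the estimates used in [18] for $C^q$ functions. Estimate (2.1) is Theorem 2.10 there, with a constant independent of the base point as asserted in its proof, and (2.2) is Corollary 2.13. We take them as hypotheses because they do not follow from the existence and Lipschitz continuity of partial derivatives alone.

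**Example 2.2.** On the open unit square about $0$, let $\psi(x)=d^k$ if $x_1\sim x_2\sim d^k$ for some integer $k\ge1$, and let $\psi(x)=0$ otherwise. If $\psi(x)=d^k>\psi(y)$, then $|x-y|>d^{k+1}$, so $\psi$ is Lipschitz. On each line parallel to an axis, $\psi$ is constant on all intervals of some fixed positive length. Hence all its partial derivatives exist in the sense of [18] and vanish. The function $x_1^2+x_2^2-\psi(x)$ has zero gradient and a positive definite matrix of second partial derivatives at $0$, yet it is negative at every point $(d^k,d^k)$. The theorems of [18] must therefore also be read with Taylor estimates among their hypotheses.

**Definition 2.3.** A map $R$ is *$q$-negligible* if, for some $M$ and all $x,y$ near $0$,

$$|R(x)|\le M|x|^{q+1}\quad\text{and}\quad|R(y)-R(x)|\le M|y-x|^2.$$

If $G$ is $q$-smooth and $R$ is $q$-negligible, then $G+R$ is $q$-smooth. It has the same Taylor polynomial of order $q$ as $G$, and the same derivative at every point near $0$.

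We construct negligible maps from a partition of a punctured neighborhood of $0$. Let $V_j$ be the additive group of all $x\in\mathcal N^n$ such that $|x|\le id^j$ for some $i\in\mathbb N$. A point has *level* $k\ge1$ if it lies in $V_{2k}\setminus V_{2k+2}$. Every nonzero point of $V_2$ has exactly one level. Fix $q\ge2$ and put $\rho_k=d^{(q+1)k}$. At level $k$ we have

$$d^{2k+2}<|x|<d^{2k-1},\qquad d^{2(q+1)}\rho_k^2<|x|^{q+1}<d^{-(q+1)}\rho_k^2.\tag{2.3}$$

The *cell* of a point $x$ of level $k$ is the coset $x+V_{(q+1)k+2}$. Since $V_{(q+1)k+2}\subset V_{2k+2}$, these cells partition the set of points of level $k$. We have $|y-x|<\rho_k$ when $y$ is in the cell of $x$, and $|y-x|>d^2\rho_k$ when it is not.

**Lemma 2.4.** *Let $k_0\ge1$, and let $R:V_{2k_0}\to\mathcal N^r$ be constant on each cell. Suppose that $R(0)=0$ and that $|R|\le M\rho_k^2$ at level $k$ for all $k\ge k_0$. Then $R$ is $q$-negligible.*

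**Proof.** The first estimate of Definition 2.3 follows from (2.3). Suppose that $R(x)\ne R(y)$. By symmetry, we may assume that $x$ has level $k$, and that $y$ is zero or has level at least $k$. Since $y$ is not in the cell of $x$,

$$|R(y)-R(x)|\le2M\rho_k^2\le2Md^{-4}|y-x|^2.\qquad\square$$

## 3. SYSTEMS OF INEQUALITIES

A polyhedron is the solution set of finitely many nonstrict linear inequalities. The polar of a cone $\Gamma$ is $\Gamma^\circ=\{\lambda:\lambda\cdot y\le0\text{ for all }y\in\Gamma\}$. We use the standard consequences of Fourier–Motzkin elimination, which hold over every ordered field: sums and affine images of polyhedra are polyhedra, and a polyhedral cone is finitely generated and satisfies $\Gamma^{\circ\circ}=\Gamma$.

We also use Hoffman's estimate [8]: for every matrix $T$ there is a constant $c$ such that every $x$ admits a vector $v$ with

$$Tv\le0,\qquad|x-v|\le c\max_i\max\{(Tx)_i,0\}.\tag{3.1}$$

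This holds on $\mathcal N$ for the following reason. By Tarski's transfer principle it holds in the real closure of $\mathcal N$, and $c$ can be enlarged to an element of $\mathcal N$. For $x\in\mathcal N^n$, (3.1) is then a system of linear inequalities in $v$ with coefficients in $\mathcal N$. By elimination, it has a solution in $\mathcal N^n$.

The first lemma is an alternative for nonlinear systems. Its proof adapts the Lyusternik–Graves iteration, in the spirit of Robinson [15], using the contraction factor $d$.

**Lemma 3.1.** *Let $\rho>0$, and let $\Pi\subset\mathcal N^n$ be a nonempty polyhedron with $|y-x|\le\rho$ for all $x,y\in\Pi$. Let $\Gamma\subset\mathcal N^r$ be a polyhedral cone, and let $G:\Pi\to\mathcal N^r$ satisfy (2.1) on $\Pi$. Then at least one of the following holds.*

(i) *$G(z)\in\Gamma$ for some $z\in\Pi$.*

(ii) *There is a normalized $\lambda\in\Gamma^\circ$ such that $\lambda\cdot G(y)\ge-9M\rho^2/d$ for all $y\in\Pi$.*

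**Proof.** Fix $a\in\Pi$ and put $L(y)=G(a)+G'(a)(y-a)$, $E=G-L$ and $\sigma=8M\rho^2/d$. Then $|E|\le M\rho^2\le\sigma/2$ on $\Pi$, and $E$ satisfies (2.1) with $E'=G'-G'(a)$. It follows that $|E'(z)(w-z)|\le3M\rho^2$ for $z,w\in\Pi$. A second application of (2.1) gives

$$|E(z+\tau(w-z))-E(z)|\le4\tau M\rho^2\qquad(0\le\tau\le1).\tag{3.2}$$

Consider the nonempty polyhedron $W=L(\Pi)-\Gamma$.

*Case 1: some $b$ with $|b|\le\sigma$ lies outside $W$.* One of the inequalities defining $W$ fails at $b$. Hence there is a normalized $\lambda$ with $\lambda\cdot y>\lambda\cdot b\ge-\sigma$ for all $y\in W$. Since $\Gamma$ is a cone, this forces $\lambda\in\Gamma^\circ$. On $\Pi$ we obtain $\lambda\cdot G\ge-\sigma-M\rho^2$, which gives (ii).

*Case 2: $W$ contains every $b$ with $|b|\le\sigma$.* We construct $z_k\in\Pi$ and $y_k\in L(z_k)-\Gamma$ such that

$$|y_k|\le\sigma/2,\qquad|y_k+E(z_k)|\le d^k\sigma/2.\tag{3.3}$$

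Take $y_0=0$ and any $z_0\in\Pi$ with $L(z_0)\in\Gamma$. Given $z_k$ and $y_k$, the vector $b=y_k-d^{-k}(y_k+E(z_k))$ satisfies $|b|\le\sigma$. Thus $b\in L(w)-\Gamma$ for some $w\in\Pi$. Set

$$z_{k+1}=z_k+d^k(w-z_k),\qquad y_{k+1}=y_k+d^k(b-y_k)=-E(z_k).$$

By convexity, $z_{k+1}\in\Pi$ and $y_{k+1}\in L(z_{k+1})-\Gamma$. Also $|y_{k+1}|\le\sigma/2$, and (3.2) gives

$$|y_{k+1}+E(z_{k+1})|\le4d^kM\rho^2=d^{k+1}\sigma/2.$$

This completes the construction.

For $j>k$ we have $|z_j-z_k|\le2d^k\rho$, so $z_k$ converges to some $z\in\Pi$. The vectors $L(z_k)-y_k=G(z_k)-(y_k+E(z_k))$ lie in $\Gamma$, and they converge to $G(z)$ by (2.1) and (3.3). Since $\Gamma$ is closed, (i) holds. $\square$

The second lemma replaces the extraction of a convergent subsequence. It is an ordered version of Greenberg's approximation theorem. We use the ultrapower method of Becker, Denef, Lipshitz and van den Dries [3]; for related results on valued fields, see Moret-Bailly [12] and Nowak [13].

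**Lemma 3.2.** *Let $\phi_1,\dots,\phi_s$ be polynomials over $\mathcal N$, and let $(u_k)$ be a bounded sequence in $\mathcal N^n$ with $\phi_i(u_k)\ge-d^k$ for all $i,k$. Then some $u\in\mathcal N^n$ satisfies $\phi_i(u)\ge0$ for all $i$.*

**Proof.** Let $\mathcal N^*$ be the ultrapower of $\mathcal N$ by a nonprincipal ultrafilter on $\mathbb N$, and let

$$\mathcal V=\{a\in\mathcal N^*:|a|\le c\text{ for some }c\in\mathcal N\}.$$

This convex valuation ring contains $\mathcal N$. It also contains the ultrapower $\mathcal O^*$, whose elements are bounded by $1/d$. The ring $\mathcal O^*$ is Henselian by Łoś's theorem. A valuation ring containing a Henselian valuation ring of the same field is Henselian [5, Section 4.1], so $\mathcal V$ is Henselian. By convexity, its residue field $\kappa$ has an order for which the residue map $\pi:\mathcal V\to\kappa$ is nondecreasing.

Choose a maximal subfield $\mathcal L$ of $\mathcal V$ containing $\mathcal N$. We claim that $\pi(\mathcal L)=\kappa$. Any lift of a residue transcendental over $\pi(\mathcal L)$ would generate a larger subfield of $\mathcal V$. An algebraic residue outside $\pi(\mathcal L)$ is a simple root of its minimal polynomial, since the characteristic is zero. Hensel's lemma would lift it to a root of the corresponding polynomial over $\mathcal L$, again giving a larger subfield. This proves the claim, and so $\pi:\mathcal L\to\kappa$ is an isomorphism of ordered fields.

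The class $u^*$ of $(u_k)$ lies in $\mathcal V^n$, and the class of $(d^k)$ has residue zero. Therefore $\pi(\phi_i(u^*))\ge0$ for all $i$. Take $u'\in\mathcal L^n$ with $\pi(u')=\pi(u^*)$. Each $\phi_i(u')$ lies in $\mathcal L$ and has nonnegative residue, so it is nonnegative. The system is thus solvable in $\mathcal N^*$, and by Łoś's theorem it is solvable in $\mathcal N$. $\square$

## 4. NECESSARY AND SUFFICIENT CONDITIONS OF SECOND ORDER

We first put the problem in vector form.

**Notation 4.1.** Let $r=1+m+p$, $F=(f,h,g)$, $e=(1,0,\dots,0)\in\mathcal N^r$, and

$$C=\{(y_0,y',y'')\in\mathcal N\times\mathcal N^m\times\mathcal N^p:y_0\le0,\ y'=0,\ y''\le0\}.$$

The distance from $y$ to $C$ is attained, and it equals $\Delta(y)=\max_{j,l}\{0,y_0,|y'_j|,y''_l\}$. The function $\Delta$ is 1-Lipschitz, and $\lambda\cdot y\le\Delta(y)$ for every normalized $\lambda\in C^\circ$.

By a minimizer *for $F$* we mean a minimizer of (1.1) with data $F$. Thus $0$ is a local minimizer exactly when $F(x)+te\notin C$ for all $x$ near $0$ and all $t>0$. It is a strict local minimizer exactly when $F(x)\notin C$ for all $x\ne0$ near $0$.

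Write the second order Taylor polynomial of $F$ as $Ax+Q(x)$, where $Q(x)=\frac12B(x,x)$ and $B$ is symmetric and bilinear. Put $\Gamma=C+A\mathcal N^n$. Then

$$K=\{u:Au\in C\},\qquad\Lambda=\Gamma^\circ,\qquad\Gamma=\Lambda^\circ,\qquad u^TH_\lambda v=\lambda\cdot B(u,v).$$

The next two lemmas relate minimality to lower bounds for linear combinations of the data on small sets.

**Lemma 4.2.** *Let $F$ be 2-smooth, and let $0$ be a local minimizer for $F$. Then there are $M_1,\delta>0$ with the following property. Whenever $\rho>0$ and $|x|+\rho<\delta$, some normalized $\lambda\in C^\circ$ satisfies*

$$\lambda\cdot F(y)\ge-M_1\rho^2\quad\text{for all } y \text{ with }|y-x|\le\rho.$$

**Proof.** Choose $\delta$ so that (2.1) and minimality hold on $\{y:|y|<\delta\}$. Apply Lemma 3.1 to the map $F+\rho^2e$, the cone $C$ and the cube $\{y:|y-x|\le\rho\}$, which has diameter $2\rho$. Minimality excludes (i), and (ii) gives the assertion with $M_1=1+36M/d$. $\square$

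**Lemma 4.3.** *Let $F$ be $q$-smooth, and let $M_2>0$. Suppose that every cell $Z$ of sufficiently large level $k$ admits a normalized $\lambda_Z\in C^\circ$ such that*

$$\lambda_Z\cdot F(y)\ge-M_2\rho_k^2\quad\text{for all }y\in Z\text{ with }\Delta(F(y))\le|y|^2.$$

*Then $0$ is a strict local minimizer for $F+R$, for some $q$-negligible $R$.*

**Proof.** For each such cell choose $s_Z\in\{-1,1\}^r$ with $\lambda_Z\cdot s_Z=1$, and let $R=2M_2\rho_k^2s_Z$ on $Z$. Put $R(0)=0$. By Lemma 2.4, $R$ is $q$-negligible. Since $q\ge2$, we have $|R(y)|\le|y|^2$ near $0$.

Suppose that $F(y)+R(y)\in C$ for some small $y\ne0$, and let $Z$ be the cell of $y$. Then $\Delta(F(y))\le|R(y)|\le|y|^2$, and hence

$$\lambda_Z\cdot(F(y)+R(y))\ge M_2\rho_k^2>0.$$

This contradicts $\lambda_Z\in C^\circ$. $\square$

We can now prove the *necessary condition* and its converse.

**Theorem 4.4.** *Let $F$ be 2-smooth.*

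(a) *If $0$ is a local minimizer for $F$, then* (NC) *holds.*

(b) *If* (NC) *holds, then there is a 2-negligible $R$ such that $0$ is a strict local minimizer for $F+R$.*

**Proof.** (a) Suppose that (NC) fails at $u\in K$; the case $u=0$ is allowed. Then $\lambda\cdot Q(u)\le0$ for all $\lambda\in\Lambda$. Hence $Q(u)\in\Gamma$, and there is $w$ with

$$Aw+Q(u)\in C.\tag{4.1}$$

The polar of the polyhedral cone $\Gamma-B(u,K)$ consists of those $\lambda\in\Lambda$ for which $\lambda\cdot B(u,v)\ge0$ for all $v\in K$. By assumption this polar is $\{0\}$, so $\Gamma-B(u,K)=\mathcal N^r$. For each of the finitely many $s\in\{-1,1\}^r$ we can therefore choose $v_s\in K$ and $w_s\in\mathcal N^n$ with

$$Aw_s+B(u,v_s)+s\in C.\tag{4.2}$$

For small $t>0$, put

$$x_s=t^2u+t^3v_s+t^4w+t^5w_s.$$

By (2.2),

$$F(x_s)=t^2Au+t^3Av_s+t^4\bigl(Aw+Q(u)\bigr)+t^5\bigl(Aw_s+B(u,v_s)\bigr)+O(t^6).\tag{4.3}$$

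All the $x_s$ lie within distance $ct^3$ of $t^2u$, where $c>0$ does not depend on $t$. Lemma 4.2 provides a normalized $\lambda\in C^\circ$, depending on $t$, such that

$$\lambda\cdot F(x_s)\ge-M_1c^2t^6\quad\text{for all }s.$$

Choose $s$ with $\lambda\cdot s=1$. Since $Au$ and $Av_s$ lie in $C$, relations (4.1)–(4.3) give $\lambda\cdot F(x_s)\le-t^5+O(t^6)$, with a constant independent of $\lambda$ and $s$. The two bounds are incompatible for small $t$.

(b) We first show that there is a constant $c_1$ with the following property:

$(*)$ For every $\rho>0$ and every nonempty polyhedron $\Pi\subset K$ of diameter at most $\rho$, some normalized $\lambda\in\Lambda$ satisfies $\lambda\cdot Q\ge-c_1\rho^2$ on $\Pi$.

Choose $M_Q>0$ with $|Q(x)|\le M_Q|x|^2$ for all $x$, and put $c_1=9M_Q/d$. The map $Q$ satisfies (2.1) on $\mathcal N^n$ with constant $M_Q$. Apply Lemma 3.1 to $Q$, $\Pi$ and $\Gamma$. Alternative (ii) is the desired conclusion.

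In alternative (i), there is $z\in\Pi$ with $Q(z)\in\Gamma$, so $\lambda\cdot Q(z)\le0$ for all $\lambda\in\Lambda$. Condition (NC) at $z$ then yields a normalized $\lambda\in\Lambda$ with $\lambda\cdot B(z,v)\ge0$ for all $v\in K$. For $v\in\Pi$ we obtain

$$\lambda\cdot Q(v)=\lambda\cdot B(z,v)-\lambda\cdot Q(z)+\lambda\cdot Q(v-z)\ge-M_Q\rho^2.$$

This proves $(*)$.

We now verify the hypothesis of Lemma 4.3 with $q=2$, so that $\rho_k=d^{3k}$. Let $Z$ be a cell of large level $k$, and let

$$Z'=\{y\in Z:\Delta(F(y))\le|y|^2\}.$$

If $Z'$ is empty, take $\lambda_Z=e$. Otherwise, every $y\in Z'$ satisfies $\Delta(Ay)=O(|y|^2)$. By (3.1), applied to the inequalities defining $K$, there is $v_y\in K$ with $|y-v_y|=O(|y|^2)$. The constants here and below do not depend on $y$, $Z$ or $k$.

By (2.3), $|y|^2<d^{4k-2}$, so $|y-v_y|\le\rho_k$ once $k$ is large. Fix $x\in Z$. The polyhedron $\Pi=\{v\in K:|v-x|\le2\rho_k\}$ contains every $v_y$ and has diameter at most $4\rho_k$. Let $\lambda_Z\in\Lambda\subset C^\circ$ be given by $(*)$. Since $\lambda_Z^TA=0$, we have for $y\in Z'$

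$$\lambda_Z\cdot F(y)=\lambda_Z\cdot Q(y)+O(|y|^3)=\lambda_Z\cdot Q(v_y)+O(|y|^3).$$

The first term on the right is at least $-16c_1\rho_k^2$, and $|y|^3=O(\rho_k^2)$ by (2.3). Lemma 4.3 now applies. $\square$

We say that the *Mangasarian–Fromovitz condition* holds if every nonzero $\lambda\in\Lambda$ has $\lambda_0>0$. This is the case when the constraint gradients are linearly independent. Note also that if $(1,\alpha,\beta)\in\Lambda$, then

$$K=\{u:\nabla h_j(0)u=0,\ \nabla g_l(0)u\le0,\ \beta_l\nabla g_l(0)u=0\ \text{ for all }j,l\}.\tag{4.4}$$

Indeed, $\nabla f(0)u=-\sum_l\beta_l\nabla g_l(0)u$ whenever all $\nabla h_j(0)u$ vanish.

**Corollary 4.5.** *Let $F$ be 2-smooth, and let $0$ be a local minimizer at which the Mangasarian–Fromovitz condition holds. Then every $u\in K$ admits $\lambda=(1,\alpha,\beta)\in\Lambda$ with $u^TH_\lambda u\ge0$. If the constraint gradients are linearly independent, one $\lambda$ serves for all $u\in K$.*

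**Proof.** Both alternatives in (NC) give $u^TH_\lambda u\ge0$, and we may divide by $\lambda_0$. Under linear independence, $\Lambda$ has at most one element with $\lambda_0=1$. $\square$

By (4.4), the last assertion is the conclusion of [18, Theorem 4.2]. We turn to the *sufficient condition*. Its proof uses only the estimate (2.2).

**Theorem 4.6.** *Let $F$ be 2-smooth. The following statements are equivalent.*

(i) *Condition* (SC) *holds.*

(ii) *There is $\gamma>0$ such that $\Delta(F(x))\ge\gamma|x|^2$ for all $x$ near $0$.*

(iii) *The point $0$ is a strict local minimizer for every 2-smooth map with second order Taylor polynomial $Ax+Q(x)$.*

(iv) *The point $0$ is a local minimizer for every polynomial map of degree at most $4$ with second order Taylor polynomial $Ax+Q(x)$.*

*When they hold, $f(x)\ge\gamma|x|^2$ for all feasible $x$ near $0$.*

**Proof.** Assume (i). Let $\lambda^1,\dots,\lambda^s$ be normalized generators of $\Lambda$, with $s=0$ if $\Lambda=\{0\}$. We claim that there is $\eta>0$ such that every $u$ with $|u|=1$ satisfies

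$$\Delta(Au)\ge\eta\qquad\text{or}\qquad\lambda^i\cdot Q(u)\ge\eta\ \text{ for some }i.\tag{4.5}$$

Otherwise there are vectors $u_k$ with $|u_k|=1$, $\Delta(Au_k)<d^k$ and $\lambda^i\cdot Q(u_k)<d^k$ for all $i$. Apply Lemma 3.2 to the linear inequalities defining $K$, together with the inequalities $-\lambda^i\cdot Q(u)\ge0$ and $u\cdot u-1\ge0$. We obtain a nonzero $u\in K$ with $\lambda\cdot Q(u)\le0$ for all $\lambda\in\Lambda$, contrary to (SC). This proves the claim.

Write a small $x\ne0$ as $tu$ with $t=|x|$. In the first case of (4.5), $\Delta(F(x))\ge\eta t-O(t^2)$. In the second case,

$$\Delta(F(x))\ge\lambda^i\cdot F(x)\ge\eta t^2-O(t^3).$$

Hence (ii) holds with $\gamma=\eta/2$.

Statement (ii) implies (iii) because $\Delta$ is 1-Lipschitz and the maps in question differ from $F$ by $O(|x|^3)$. Statement (iii) implies (iv) because polynomial maps are 2-smooth.

Now suppose that (i) fails. Then some nonzero $u\in K$ has $Q(u)\in\Gamma$, so $Aw+Q(u)\in C$ for some $w$. Choose a linear form $\ell$ with $\ell(u)=1$, put $w'=w-\ell(w)u$, and define

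$$\widetilde F(x)=Ax+Q(x)-\ell(x)^3\bigl(B(u,w')+e\bigr)-\ell(x)^4Q(w').$$

On the curve $x(t)=tu+t^2w'$ we have $\ell(x(t))=t$. For all small $t>0$ it follows that

$$\widetilde F(x(t))+t^3e=\bigl(t-\ell(w)t^2\bigr)Au+t^2\bigl(Aw+Q(u)\bigr)\in C.$$

Thus (iv) fails.

The final assertion follows from (ii), since $\Delta(F(x))=\max\{f(x),0\}$ at feasible points. $\square$

In particular, for a single multiplier $(1,\alpha,\beta)\in\Lambda$ it is enough that $u^TH_\lambda u>0$ for the nonzero vectors $u$ of the cone (4.4). The margins $\epsilon$ and $\gamma$ can therefore be removed from the hypotheses of [18, Theorem 4.3], and its conclusion can be strengthened to quadratic growth.

**Corollary 4.7.** *Let $F$ be 2-smooth and satisfy the Mangasarian–Fromovitz condition. Then* (SC) *holds if and only if there is $\gamma>0$ such that $f(x)\ge\gamma|x|^2$ for all feasible $x$ near $0$.*

**Proof.** One implication is contained in Theorem 4.6. For the other, $0$ remains a local minimizer when $f$ is replaced by $f(x)-(\gamma/n)\,x\cdot x$, and this does not change $K$ or $\Lambda$. By Corollary 4.5, every $u\in K$ admits $\lambda\in\Lambda$ with $u^TH_\lambda u\ge(2\gamma/n)\,u\cdot u$. $\square$

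**Example 4.8.** Let $f=-x_1^2+O(|x|^3)$ and $h=x_1x_2+O(|x|^3)$ be 2-smooth. The necessary condition of [18] does not apply, since $\nabla h(0)=0$. The classical inequality $u^TH_\lambda u\ge0$ can always be satisfied with $\lambda=(0,\pm1)$. However, $K=\mathcal N^2$, and for $u=(1,0)^T$ we have $u^TH_\lambda u=-2\lambda_0\le0$ and $H_\lambda u=(-2\lambda_0,\alpha)^T\ne0$ for every nonzero $\lambda\in\Lambda$. So (NC) fails, and $0$ is not a local minimizer.

**Example 4.9.** Minimize $x_3-x_1^4$ subject to

$$x_2^2-dx_1^2-x_3\le0,\qquad-x_2^2+dx_1^2-x_3\le0.$$

Here $K=\{u:u_3=0\}$, the multipliers are given by $\lambda_0=\beta_1+\beta_2$ with $\beta\ge0$, and

$$u^TH_\lambda u=2(\beta_1-\beta_2)(u_2^2-du_1^2).$$

No single multiplier gives a positive form on $K\setminus\{0\}$, so [18, Theorem 4.3] does not apply. Condition (SC) holds exactly when $d$ is not a square. Hence $0$ is a strict local minimizer on the Laurent series field $\mathbb R((d))$. On any real closed extension, the points $(t,t\sqrt d,0)$ are feasible and have negative cost for $t\ne0$. Thus Theorem 4.6 cannot be obtained simply by applying the real theorem in the real closure.

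**Remark 4.10.** Over $\mathbb R$, linear independence can be replaced by constant rank assumptions; see [1] for recent results. This is not possible for 2-smooth data on $\mathcal N$. The data $f(x)=x$, $h(x)=0$ satisfy (NC). By Theorem 4.4(b), there is a problem with a strict local minimum at $0$ in which $f'=1$ and $h'=0$ on a whole neighborhood. Its constraint has constant rank, but it has no multiplier with $\lambda_0=1$.

**Remark 4.11.** The exactness of (NC) concerns the class of 2-smooth maps, and we do not assert it for narrower classes. In particular, the perturbation in Theorem 4.4(b) cannot in general be replaced by a polynomial one of third order. Indeed, by Tarski's principle, applied to each degree bound, the real conclusion of Example 1.2 holds for polynomial perturbations on every real closed $\mathcal N$.

## 5. CONDITIONS OF HIGHER ORDER

The same lemmas settle the corresponding question at every order. Let $q\ge2$, and let $F$ be $q$-smooth with Taylor polynomial $P$ of order $q$. Consider the following conditions on $P$.

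**(NC$_q$)** There is a constant $M_3$ such that every $x\ne0$ near $0$ with $P(x)\in C$ admits a normalized $\lambda\in C^\circ$ satisfying

$$|\lambda\cdot P(x)|+|\lambda^TP'(x)|^2\le M_3|x|^{q+1}.$$

**(SC$_q$)** For every $c\in\mathcal N$, we have $\Delta(P(x))>c|x|^{q+1}$ for all $x\ne0$ in some neighborhood of $0$.

The first condition says that every nearby point which competes with $0$ in the polynomial problem is an approximate Fritz John point of that problem, to the stated accuracy.

**Theorem 5.1.** *Let $q\ge2$, and let $F$ be $q$-smooth with Taylor polynomial $P$ of order $q$.*

(a) *If $0$ is a local minimizer for $F$, then* (NC$_q$) *holds. Conversely, if* (NC$_q$) *holds, then $0$ is a strict local minimizer for $F+R$, for some $q$-negligible $R$.*

(b) *If* (SC$_q$) *holds, then $0$ is a strict local minimizer for $F$. If* (SC$_q$) *fails, then there is a $q$-negligible $R$ such that $0$ is not a local minimizer for $F+R$.*

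**Proof.** (a) Let $x$ have sufficiently large level $k\ge3$, and let $\Pi_x=\{y:|y-x|\le\rho_k\}$. This cube contains the cell of $x$. Since $\rho_k\le d^{2k+3}<d|x|$, we have $|x|/2\le|y|\le2|x|$ on $\Pi_x$. By (2.2) and (2.3), for $y,z\in\Pi_x$,

$$F(y)=P(y)+O(\rho_k^2)=P(z)+P'(z)(y-z)+O(\rho_k^2),\tag{5.1}$$

with constants independent of $x,y,z$ and $k$.

Suppose that $0$ is a local minimizer and that $P(x)\in C$. Lemma 4.2 and (5.1) give a normalized $\lambda\in C^\circ$ such that

$$\lambda\cdot P(x)+\lambda^TP'(x)(y-x)\ge-c\rho_k^2\quad\text{for all }y\in\Pi_x,$$

where $c$ does not depend on $x$. Take $y-x$ to be $\pm\rho_k$ times a suitable coordinate vector. Since $\lambda\cdot P(x)\le0$, we obtain

$$|\lambda\cdot P(x)|+\rho_k|\lambda^TP'(x)|\le c\rho_k^2.$$

Together with (2.3), this proves (NC$_q$).

Conversely, assume (NC$_q$), and apply Lemma 3.1 to $P$, $\Pi_x$ and $C$. In alternative (ii), some normalized $\lambda\in C^\circ$ satisfies $\lambda\cdot P\ge-O(\rho_k^2)$ on $\Pi_x$. In alternative (i), there is $z\in\Pi_x$ with $P(z)\in C$. Condition (NC$_q$) then gives a normalized $\lambda\in C^\circ$ with $\lambda\cdot P(z)=O(\rho_k^2)$ and $\lambda^TP'(z)=O(\rho_k)$. In both cases (5.1) yields $\lambda\cdot F\ge-M_2\rho_k^2$ on the cell of $x$, with $M_2$ independent of the cell. Lemma 4.3 supplies $R$.

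(b) If (SC$_q$) holds, then (2.2) gives $\Delta(F(x))>0$ for all $x\ne0$ near $0$.

If it fails, there are a constant $c$ and points $x_j$ of strictly increasing levels with $\Delta(F(x_j))\le c|x_j|^{q+1}$. Let $y_j$ be a point of $C$ nearest to $F(x_j)$. Define

$$R=y_j-F(x_j)-|x_j|^{q+1}e$$

on the cell of $x_j$, and $R=0$ elsewhere. By (2.3) and Lemma 2.4, $R$ is $q$-negligible. Since $x_j\to0$ and $(F+R)(x_j)+|x_j|^{q+1}e\in C$, the point $0$ is not a local minimizer for $F+R$. $\square$

Comparison with Theorems 4.4 and 4.6 shows that (NC$_2$) is equivalent to (NC), and that (SC$_2$) is equivalent to (SC).

## REFERENCES

[1] Andreani, R., G. Haeser, M. da Rosa and T.P. Silveira – Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026).

[2] Avakov, E.R., A.V. Arutyunov and A.F. Izmailov – Necessary conditions for an extremum in a mathematical programming problem. Proc. Steklov Inst. Math. **256**, 2–25 (2007).

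[3] Becker, J., J. Denef, L. Lipshitz and L. van den Dries – Ultraproducts and approximation in local rings I. Invent. Math. **51**, 189–203 (1979).

[4] Ben-Tal, A. – Second-order and related extremality conditions in nonlinear programming. J. Optim. Theory Appl. **31**, 143–165 (1980).

[5] Engler, A.J. and A. Prestel – Valued Fields. Springer, Berlin (2005).

[6] Gfrerer, H. – Second-order optimality conditions for scalar and vector optimization problems in Banach spaces. SIAM J. Control Optim. **45**, 972–997 (2006).

[7] Gfrerer, H. – Second-order necessary conditions for nonlinear optimization problems with abstract constraints: the degenerate case. SIAM J. Optim. **18**, 589–612 (2007).

[8] Hoffman, A.J. – On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952).

[9] Ioffe, A.D. – Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. SIAM J. Control Optim. **17**, 266–288 (1979).

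[10] Kuo, T.-C. – Characterizations of $v$-sufficiency of jets. Topology **11**, 115–131 (1972). (Real antecedent of the jet viewpoint of Section 5.)

[11] Levitin, E.S., A.A. Milyutin and N.P. Osmolovskii – Conditions of high order for a local minimum in problems with constraints. Russian Math. Surveys **33**, no. 6, 97–168 (1978).

[12] Moret-Bailly, L. – An extension of Greenberg's theorem to general valuation rings. Manuscripta Math. **139**, 153–166 (2012).

[13] Nowak, K.J. – A closedness theorem and applications in geometry of rational points over Henselian valued fields. arXiv:1706.01774 (2017).

[14] Pham, T.-S. – The local minimality of differentiable functions. arXiv:2602.13965 (2026). (Real results related to Theorem 5.1(b).)

[15] Robinson, S.M. – Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976).

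[16] Shamseddine, K. – Taylor's theorem, the inverse function theorem and the implicit function theorem for weakly locally uniformly differentiable functions on non-Archimedean spaces. p-Adic Numbers Ultrametric Anal. Appl. **13**, 148–165 (2021).

[17] Shamseddine, K., T. Rempel and T. Sierens – The implicit function theorem in a non-Archimedean setting. Indag. Math. (N.S.) **20**, 603–617 (2009).

[18] Shamseddine, K. and V. Zeidan – Constrained second order optimization on non-archimedean fields. Indag. Math. (N.S.) **14**, 81–101 (2003).
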